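\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tv}[1]{\lVert #1\rVert_{\mathrm{TV}}}

\title{Binning the Kinks:\\
A Short Proof of the Optimal Supports\\ for Regression and Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-layer ReLU network on the real line can be described by a measure that
records where its neurons have their kinks. Stewart, Bach, Berthet and Vert
showed that, among the measures fitting a data set, one of least total variation
has kinks only at the two extreme data points and at changes of slope (for
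regression) or changes of label (for multi-class classification). Their proof
goes through convex duality over measures.

We give a direct proof of the full theorem. Sharing each neuron between the two
neighbouring admissible kinks preserves the output at every admissible point,
and does not increase the total variation. Beyond this, the proof uses only a
triangular matrix and the existence of a least-norm point in a non-empty closed
subset of a finite-dimensional space.
\end{abstract}

\section{INTRODUCTION}

A real-valued target can be learnt directly with the square loss, or it can be
cut into bins and learnt with the cross-entropy loss. The second approach often
works better. \citet{stewart} proposed an explanation based on implicit bias:
the two losses lead a network to different features. Their main result
(Theorem 6.1 of their paper) makes this precise for one-dimensional data, by
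locating the kinks of a minimum-norm two-layer ReLU network for each task.

Their proof derives the dual of a problem over measures, reduces the dual
constraints to finitely many, and applies strong duality to a discretized
problem. The optimal dual variables are then extended to the whole data set. To
our knowledge, this is the only earlier proof of the theorem as stated.

Several neighbouring problems have been studied. \citet{savarese} showed that a
linear spline is a minimum-norm interpolant when the biases are free, and
\citet{debarre} described all the solutions of a related spline problem.
\citet{ergen} placed the kinks at the data by convex duality, and \citet{zeger}
obtained Lasso formulations for one-dimensional data. For finite vector-valued
networks with a free skip connection, \citet{nakhleh} proved optimality of the
linear spline by deleting kinks one at a time. More recently, \citet{drabik}
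characterized all minimum-norm binary classifiers of finite width, under an
assumption that includes at least three label switches. The theorem considered
here differs from these results in combining arbitrary measures, any number of
classes, and the absence of a free affine term.

Our tool is the familiar operation of dividing a point mass between two adjacent
grid points in such a way that its mean is kept. It is called linear binning in
density estimation \citep{hall}, and it is also used to turn real-valued targets
into categorical ones \citep{bellemare,muzero}. We apply it to the kinks of the
network.

\subsection{Contributions}

\begin{itemize}
\item We prove both parts of the theorem of \citet{stewart}, including
attainment of the infimum, with no additional assumption. The complete argument
is in Sections \ref{section:binning} and \ref{section:proof}.
\item The proof uses no duality, no compactness in a space of measures and no
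representer theorem. It gives an explicit linear map sending every feasible
measure to a feasible measure with the required support and no greater cost.
\end{itemize}

\subsection{Limitations}

What is new is the proof. The theorem, and two observations that we re-use, are
due to \citet{stewart}; Section \ref{section:discussion} gives the details. Like
the original, the result describes one optimal measure rather than all of them.
It concerns kinks confined to $[-1,1]$ and an unweighted cost, and Appendix
\ref{appendix:examples} shows that it fails if the confinement is removed or if
the biases are penalized.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $(t)_+=\max(t,0)$. The canonical basis of
$\R^k$ is $e_1,\dots,e_k$, and $\lVert\cdot\rVert$ is the Euclidean norm. For a
finite $\R^k$-valued measure $\mu$, we denote its variation measure by $|\mu|$,
and the total mass of $|\mu|$ by $\tv{\mu}$. Thus
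$\lVert\int g\,d\mu\rVert\le\int g\,d|\mu|$ for every bounded measurable
$g\ge0$, and $\tv{\sum_u b_u\delta_u}=\sum_u\lVert b_u\rVert$ for a finite sum
over distinct points $u$.

\section{NEURAL NETWORKS}

A feature is specified by a direction $s\in\{-1,1\}$ and a kink $c\in[-1,1]$:
\[
\phi_{(s,c)}(x)=\big(s(x-c)\big)_+,\qquad (s,c)\in\U=\{-1,1\}\times[-1,1].
\]
Let $\M(\U,\R^k)$ be the space of finite $\R^k$-valued Radon measures on $\U$.
Each $\mu\in\M(\U,\R^k)$ defines a network
\[
f_\mu(x)=\int_\U\phi_u(x)\,d\mu(u)\in\R^k .
\]
Networks of finite width correspond to finitely supported measures, whose masses
are the output weights.

\section{IMPLICIT BIAS}

Fix data $-1=x_1<\dots<x_n=1$. \citet{stewart} introduced the following two
problems as simplified forms of the implicit biases found by \citet{boursier22}
and \citet{chizat}.

\medskip\noindent\textbf{Regression:} for labels $y_1,\dots,y_n\in\R$,
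\begin{equation}\label{eq:reg}
\inf_{\mu\in\M(\U,\R)}\tv{\mu}\quad\text{subject to}\quad
f_\mu(x_i)=y_i\quad\forall i\in[n].
\end{equation}

\noindent\textbf{Classification:} for labels $y_1,\dots,y_n\in[k]$,
\begin{equation}\label{eq:class}
\inf_{\mu\in\M(\U,\R^k)}\tv{\mu}\quad\text{subject to}\quad
(e_{y_i}-e_l)^Tf_\mu(x_i)\ge1\quad\forall i\in[n],\ \forall l\ne y_i.
\end{equation}

\noindent
(The original formulation also lists the constraint for $l=y_i$, which reads
$0\ge0$.) In either problem, we say that $\mu$ \emph{fits} $x_i$ if it satisfies
the constraints with index $i$. This depends only on the value $f_\mu(x_i)$.

\section{OPTIMAL SUPPORTS}

\noindent\textbf{Regression Support.} We keep the extreme points and the points
where the slope changes:
\[
R_{reg}=\{x_1,x_n\}\cup\Big\{x_i:\ 1<i<n,\ \
\frac{y_{i+1}-y_i}{x_{i+1}-x_i}\ne\frac{y_i-y_{i-1}}{x_i-x_{i-1}}\Big\}.
\]

\noindent\textbf{Classification Support.} We keep the extreme points and the
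points next to a change of label:
\[
R_{class}=\{x_1,x_n\}\cup\{x_i:\ 1<i<n,\ \ y_{i-1}\ne y_i\ \text{ or }\ y_{i+1}\ne y_i\}.
\]
Set $F_{reg}=\{-1,1\}\times R_{reg}$ and $F_{class}=\{-1,1\}\times R_{class}$.

\begin{theorem}[\citealp{stewart}, Theorem 6.1]\label{theorem:main}
Let $-1=x_1<\dots<x_n=1$.
\begin{enumerate}
\item For all labels $y_1,\dots,y_n\in\R$, problem \eqref{eq:reg} has an optimal
measure whose support is contained in $F_{reg}$.
\item For all labels $y_1,\dots,y_n\in[k]$, problem \eqref{eq:class} has an
optimal measure whose support is contained in $F_{class}$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark:} The proof below applies word for word with any norm on
$\R^k$ in place of the Euclidean one.

\subsection{An Outline for the Proof of Theorem \ref{theorem:main}}

Let $R$ be $R_{reg}$ or $R_{class}$.
\begin{enumerate}
\item We take a network of least cost among those that have their kinks in $R$
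and fit the points of $R$.
\item It fits the remaining data, because it is affine between consecutive
points of $R$.
\item No feasible measure costs less, because the kinks of any measure can be
binned into $R$.
\end{enumerate}

\subsection{Binning the Kinks}\label{section:binning}

Let $R=\{r_1,\dots,r_m\}$ be any set with $-1=r_1<\dots<r_m=1$, and let
$F=\{-1,1\}\times R$. We call the intervals $[r_j,r_{j+1}]$ \emph{cells}. Since
$(s(x-c))_+$ bends only where $x=c$, we have:
\begin{equation}\label{eq:key}
\textit{if one of $x$ and $c$ is fixed in $R$, then $\phi_{(s,c)}(x)$ is affine
in the other on each cell.}\tag{$\ast$}
\end{equation}

\begin{lemma}\label{lemma:binning}
For every $\mu\in\M(\U,\R^k)$ there is a measure $\bar\mu$ supported in $F$ such
that $f_{\bar\mu}=f_\mu$ on $R$ and $\tv{\bar\mu}\le\tv{\mu}$.
\end{lemma}

\begin{proof}
For $r\in R$, let $h_r\ge0$ be the hat function that is affine on each cell,
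equals $1$ at $r$, and vanishes on the rest of $R$. A function $g$ that is
affine on each cell satisfies $g(c)=\sum_{r\in R}h_r(c)g(r)$ on $[-1,1]$. In
particular, $\sum_r h_r=1$. Define
\[
\bar\mu=\sum_{(s,r)\in F}b_{s,r}\,\delta_{(s,r)},\qquad
b_{s,r}=\int_{\{s\}\times[-1,1]}h_r(c)\,d\mu(s,c).
\]
Then
\[
\tv{\bar\mu}=\sum_{(s,r)\in F}\lVert b_{s,r}\rVert
\le\int_\U\sum_{r\in R}h_r(c)\,d|\mu|(s,c)=\tv{\mu}.
\]
For $x\in R$, property \eqref{eq:key} allows us to take $g(c)=\phi_{(s,c)}(x)$,
so that
\[
f_{\bar\mu}(x)=\int_\U\sum_{r\in R}h_r(c)\,\phi_{(s,r)}(x)\,d\mu(s,c)
=\int_\U\phi_{(s,c)}(x)\,d\mu(s,c)=f_\mu(x).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{theorem:main}}\label{section:proof}

Take $R=R_{reg}$ (with $k=1$) or $R=R_{class}$. Let $\mathcal A$ be the set of
measures supported in $F$ that fit every point of $R$.

\medskip\noindent\textbf{Existence.}
In the list $\phi_{(-1,r_m)},\phi_{(1,r_1)},\dots,\phi_{(1,r_{m-1})}$, the
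$j$-th feature vanishes at $r_1,\dots,r_{j-1}$ but not at $r_j$. The values of
these features on $R$ therefore form an invertible triangular matrix, and a
measure supported in $F$ can produce any prescribed outputs on $R$. Prescribing
$y_i$ (regression) or $e_{y_i}$ (classification) at each $x_i\in R$ shows that
$\mathcal A\ne\emptyset$. Being a closed subset of a finite-dimensional normed
space, $\mathcal A$ has an element $\mu^*$ of least total variation.

\medskip\noindent\textbf{Feasibility.}
A data point outside $R$ lies in the interior of a cell $[x_p,x_q]$. On this
cell $f_{\mu^*}$ is affine by \eqref{eq:key}, and none of
$x_{p+1},\dots,x_{q-1}$ belongs to $R$. For regression, the points
$(x_p,y_p),\dots,(x_q,y_q)$ are then collinear. The graph of $f_{\mu^*}$ passes
through the first and the last, and hence through all of them. For
classification, we have $y_p=\dots=y_q$. Each margin
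$(e_{y_p}-e_l)^Tf_{\mu^*}$ with $l\ne y_p$ is at least $1$ at both ends of the
cell, and hence throughout it. So $\mu^*$ fits all the data.

\medskip\noindent\textbf{Optimality.}
Let $\mu$ be any feasible measure. By Lemma \ref{lemma:binning},
$\bar\mu\in\mathcal A$, and so $\tv{\mu^*}\le\tv{\bar\mu}\le\tv{\mu}$.\qed

\subsection{Discussion}\label{section:discussion}

Two ingredients above come from \citet{stewart}. They too begin by keeping only
the constraints at $R$ (their Appendix E). They also observe that the features
are piece-wise affine in $c$, and use this to check dual feasibility (their
Lemma 6.3). Lemma \ref{lemma:binning} applies the same observation to the
measure itself. This removes the computation of the dual problem, the appeal to
strong duality, and the extension of the dual variables, as well as the
intermediate result on kinks at the data points. The triangular matrix replaces
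their inductive construction of a feasible measure.

The closest primal argument that we know is Lemma 3.2 of \citet{nakhleh}, which
deletes one kink of a piece-wise linear function and compares the slope changes
by the triangle inequality. Adapting it to Theorem \ref{theorem:main} would
require a reduction from measures to finite networks, an iteration over the
kinks, and an account of the affine part, which is not free here. Lemma
\ref{lemma:binning} needs none of these steps, since it bins the whole measure
at once and never changes the direction of a neuron. In the language of atomic
norms \citep{chandrasekaran}, it is an instance of the standard fact that an
atom in the convex hull of other atoms is redundant. Indeed, the curve
$c\mapsto(\phi_{(s,c)}(r))_{r\in R}$ is a polygonal path whose vertices occur at
$c\in R$.

\section{CONCLUSION}

The optimal supports for regression and classification both follow from property
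\eqref{eq:key}. Read as a statement about the input, it gives feasibility. Read
as a statement about the kink, it gives optimality.

\medskip\noindent\textbf{Practice:} The map $\mu\mapsto\bar\mu$ is explicit, and
the feasibility step applies to every element of $\mathcal A$. Any network with
kinks in $[-1,1]$ that fits the data can thus be converted, without re-training,
into one that fits the data with at most $2|R|$ neurons and no greater cost.

\medskip\noindent\textbf{Theory:} The labels enter the proof only through the
closedness and non-emptiness of the constraints, and through the feasibility
step. The argument therefore covers any non-empty closed constraints on the
outputs for which, when the network is affine on a cell, fitting the ends of
that cell implies fitting the data inside it.

\appendix

\section{TWO VARIANTS FOR WHICH THE THEOREM FAILS}\label{appendix:examples}

These examples mark the scope of Theorem \ref{theorem:main}. They play no part
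in its proof.

\subsection{UNBOUNDED KINKS}

A footnote of \citet{stewart} suggests that $\U$ can be replaced by
$\{-1,1\}\times\R$. On that space an optimal measure need not exist. Consider
regression with $n=2$ and $y_1=y_2=1$. For $t\ge1$, the measure
\[
\mu_t=\frac1{2t}\big(\delta_{(1,-t)}+\delta_{(-1,t)}\big)
\]
satisfies $f_{\mu_t}=1$ on $[-1,1]$ and $\tv{\mu_t}=1/t$. The infimum is
therefore $0$, whilst the zero measure is not feasible.

\subsection{PENALIZED BIASES}

Penalizing the biases replaces $\tv{\mu}$ by $\int\sqrt{1+c^2}\,d|\mu|(s,c)$,
and this weight is known to favour fewer kinks \citep{boursier23}. Consider the
inputs $(-1,-\frac12,\frac12,1)$ with labels $(0,0,\frac12,1)$, so that all four
inputs belong to $R_{reg}$. The measure $\delta_{(1,0)}$ is feasible and has
cost $1$. A feasible measure $\mu$ supported in $F_{reg}$ must represent the
piece-wise linear interpolant, whose slope increases by $\frac12$ at each of
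$c=\pm\frac12$. Hence $\mu(\{(1,c)\})+\mu(\{(-1,c)\})=\frac12$ at both of these
kinks. The cost of $\mu$ is then at least $\sqrt5/2>1$, so it is not optimal.

\end{document}
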